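# Variance bounds for sensitivity-based active subspaces with non-independent variables: near-optimal constants and the critical distance to independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity-based active subspaces, introduced by Lamboni and Kucherenko, are eigenspaces of the covariance matrix $\mathsf K$ of the total sensitivity functionals. For independent inputs, the trace of $\mathsf K$ is at least the output variance. This paper determines how much of that guarantee survives dependence, for quantile dependency models that follow one fixed ordering of the $d$ inputs. When the copula density $c$ is positive and $C^1$ on the closed cube, we prove two lower bounds on the ratio of the trace to the variance. The first is $e^{-1}\prod_{j\ge2}(2\Lambda_j-1)/\Lambda_j^2$, where $\Lambda_j$ is the maximum of the $j$-th density-weighted pivot of the dependent Jacobian. In the worst case under given bounds on the pivots, it is optimal up to the factor $e$, even among densities arbitrarily close to one in the uniform norm. The second is $1-C\sqrt d\,\|c-1\|_{C^1}$, with $C$ an absolute constant. The exponent $1/2$ is critical: for every smoothness order $q$ and every $\beta<1/2$, the ratio can tend to zero as $d\to\infty$ while all partial derivatives of $c-1$ up to order $q$ are bounded by $d^{-\beta}$.

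**Keywords:** Active subspaces; Dependent variables; Dependent Jacobian; Efron–Stein inequality; Total sensitivity indices

**MSC:** 60E15, 62H05, 49Q12, 65C20

## 1. Introduction

Global sensitivity analysis [2] and active subspace methods [3] reduce the dimension of a model by discarding the inputs or directions that have small scores. This requires that the scores account for the output variance. For independent inputs, the Efron–Stein inequality [4, 5] ensures it: the total Sobol' indices sum to at least one.

For non-independent inputs, total indices are defined through Rosenblatt transforms, or dependency models [6–9]. Lamboni and Kucherenko [1] collect the corresponding total sensitivity functionals in a matrix $\mathsf K$, and take its leading eigenvectors as active directions. They show that the active scores are the non-normalized dependent total indices [1, Lemma 3], and they recommend the method for variance reduction [1, Section 4.3]. This calls for an inequality of the form
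$$
\operatorname{Tr}(\mathsf K)\ \ge\ \kappa\,\mathbb V[f(\mathbf X)]\qquad\text{for all } f. \tag{1}
$$
Indeed, any bound of the approximation error by the sum of the discarded eigenvalues reduces to (1) when all directions are discarded.

One might expect (1) to hold with $\kappa$ near one whenever the inputs are nearly independent. Consider, however, $f(x_1,x_2)=\cos 2\pi M(x_1+x_2)$ with $M$ large. Section 5.2 gives a smooth copula density, uniformly as close to one as desired, for which both dependent total indices of $f$ are as small as desired. Under independence, both equal one. This raises three questions:

- which feature of the dependence controls $\kappa$;
- how $\kappa$ deteriorates with the dimension;
- how close to independence the inputs must be for $\kappa$ to stay near one.

We answer them for the quantile dependency models in which the remaining inputs are generated in increasing order, and for copula densities $c$ that are positive and $C^1$ on the closed cube. First, we bound $\kappa$ from below using the pivots of the dependent Jacobian, the matrix from which [1] builds its tensor metric. We construct examples that match this bound within a factor $e$ in every dimension, and we obtain the exact worst case for $d=2$. Second, we prove that $\kappa\ge 1-C\sqrt d\,\|c-1\|_{C^1}$. No smaller power of $d$ is possible, even if the $C^1$ norm is replaced with a $C^q$ norm.

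The closest earlier results concern the other total indices, $\mathbb E\,\mathbb V[f\mid \mathbf X_{\sim j}]$, studied in [10, 11]. For those, (1) is a spectral gap bound for the Gibbs sampler. The Holley–Stroock argument [12] gives $\kappa\ge\inf c/\sup c$, and bounds are known for Gaussian, weakly interacting and log-concave laws [13–15]. These results do not apply to $\mathsf K$, because a dependency model moves all the inputs at once. The example above shows that the Holley–Stroock bound is false for $\mathsf K$. We are not aware of published quantitative bounds of the form (1) for $\mathsf K$ beyond the independent and Gaussian cases.

Section 2 fixes the definitions. Section 3 gives the lower bounds, and Section 4 the constructions that limit any improvement. Section 5 treats two explicit cases, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

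Let $d\ge2$ and $[k]:=\{1,\dots,k\}$. The matrix $\mathsf K$ is unchanged when the inputs are reparametrized by increasing marginal transformations, so we work with uniform marginals.

**Assumption (A1).** The vector $\mathbf X$ has uniform marginals and a density $c$ that is positive on $(0,1)^d$.

**Assumption (A2).** The density $c$ is positive and continuously differentiable on $[0,1]^d$.

We write $\|g\|_{C^q}:=\max_{|\alpha|\le q}\sup|\partial^\alpha g|$.

### 2.1. Dependency models and total sensitivity functionals

For $A\subseteq[d]$, let $c_A$ be the density of $\mathbf X_A$, with $c_\emptyset=1$. For $k\notin A$, let $F_k(\cdot\mid \mathbf x_A)$ be the conditional distribution function of $X_k$. Define
$$
U_k:=F_k(X_k\mid \mathbf X_{[k-1]}),\qquad Z^{(j)}_k:=F_k(X_k\mid \mathbf X_{[k-1]\cup\{j\}})\quad(k\ne j).
$$
Each of the vectors $\mathbf U$ and $(X_j,\mathbf Z^{(j)})$ has independent uniform entries and determines $\mathbf X$ [6]. Inverting the second gives the dependency model $\mathbf X_{\sim j}=r_j(X_j,\mathbf Z^{(j)})$ of [9, Eq. (5)], with the remaining inputs in increasing order. **All results below refer to these models.** Note that
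$$
\mathbf Z^{(j)}=(\mathbf W^{(j)},U_{j+1},\dots,U_d),\qquad \mathbf W^{(j)}:=(Z^{(j)}_1,\dots,Z^{(j)}_{j-1}).
$$

For square-integrable $f$, put $P_jf:=\mathbb E[f(\mathbf X)\mid \mathbf Z^{(j)}]$. The total sensitivity functional of $X_j$ is $f-P_jf$, and the matrix of [1, Section 4] has entries $\mathsf K_{jk}:=\mathbb E[(f-P_jf)(f-P_kf)]$. In particular,
$$
\mathsf K_{jj}=\min_h\ \mathbb E\big[(f(\mathbf X)-h(\mathbf Z^{(j)}))^2\big]. \tag{2}
$$

**Definition 1.** The Efron–Stein constant of $\mathbf X$ is
$$
\kappa:=\inf\big\{\operatorname{Tr}(\mathsf K)/\mathbb V[f(\mathbf X)]\ :\ 0<\mathbb V[f(\mathbf X)]<\infty\big\}.
$$

Thus $\kappa$ is the infimum of the sum of the dependent total indices. It equals one for independent inputs. The choice $f=U_d$ shows that $\kappa\le1$ in general.

### 2.2. Pivots of the dependent Jacobian

Under (A1)–(A2), the map $\mathbf x\mapsto(x_j,\mathbf Z^{(j)})$ is a $C^1$ diffeomorphism of the closed cube. The dependent Jacobian $J$ of [1, Section 2.2] has columns $J^{(j)}:=\partial\mathbf x/\partial x_j$, the derivative being taken at fixed $\mathbf Z^{(j)}$.

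**Definition 2.** The $j$-th weighted pivot and its maximum are
$$
D_j:=\nabla U_j\cdot J^{(j)},\qquad \Lambda_j:=\max_{[0,1]^d}D_j .
$$

The name comes from Gaussian elimination. The Jacobian matrix $\nabla\mathbf U$ is lower triangular, with diagonal entries $c_{[j]}/c_{[j-1]}$. The product $(\nabla \mathbf U)J$ is upper triangular, since $U_j$ is an entry of $\mathbf Z^{(i)}$ for $i<j$. Hence $D_j$ is the $j$-th pivot of $J$ multiplied by $c_{[j]}/c_{[j-1]}$. In particular, $D_1=1$ and $\prod_jD_j=c\det J$.

## 3. Lower bounds on the trace of the sensitivity matrix

For $j\ge2$, let $\rho_j$ be the maximal correlation between $U_j$ and $\mathbf W^{(j)}$, that is,
$$
\rho_j:=\sup\Big\{\big\|\mathbb E[g(U_j)\mid \mathbf W^{(j)}]\big\|_{L^2}\ :\ \int_0^1 g=0,\ \int_0^1g^2=1\Big\}.
$$
Our starting point is a Hilbert space estimate. It is a variant, for sums of projections, of the product-of-sines bound of Smith, Solmon and Wagner [16].

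**Theorem 1.** Assume (A1), and let $\Delta:=\prod_{j=2}^d(1-\rho_j^2)$. Then $\kappa e^{1-\kappa}\ge\Delta$. In particular,
$$
\kappa\ge \Delta/e\qquad\text{and}\qquad \kappa\ge1-\sqrt{2\log(1/\Delta)} .
$$
If $d=2$, then $\kappa=1-\rho_2$.

*Proof.* See Appendix A. □

### 3.1. A bound based on the dependent Jacobian

The next identity links $\rho_j$ to the pivots.

**Lemma 1.** Under (A1)–(A2), for $j\geq 2$ and $g\in L^1(0,1)$,
$$
\mathbb E\big[g(U_j)\,D_j\mid \mathbf W^{(j)}\big]=\int_0^1 g .
$$

*Proof.* Fix $\mathbf W^{(j)}$. Then $t=X_j$ is uniform, and $U_j=\phi(t)$ for a function $\phi$ with $\phi(0)=0$, $\phi(1)=1$ and $\phi'=D_j$. For continuous $g$, the claim is the substitution formula. It extends to $L^1$ because $D_j$ is bounded and $U_j$ is uniform. □

Taking $g=1$ shows that $\Lambda_j\ge1$. For $\lambda_2,\dots,\lambda_d\ge1$, define
$$
\Pi(\boldsymbol\lambda):=\prod_{j=2}^d\frac{2\lambda_j-1}{\lambda_j^2}=\prod_{j=2}^d\Big(1-\big(1-\tfrac1{\lambda_j}\big)^2\Big).
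$$

**Theorem 2.** Under (A1)–(A2), we have $\rho_j\le1-1/\Lambda_j$, and therefore
$$
\operatorname{Tr}(\mathsf K)\ \ge\ e^{-1}\,\Pi(\boldsymbol\Lambda)\ \mathbb V[f(\mathbf X)]
$$
for every square-integrable $f$. If $d=2$, then $\kappa\ge1/\Lambda_2=1/\max(c\det J)$.

*Proof.* Let $g$ be centered with unit norm, and put $w:=1-D_j/\Lambda_j\ge0$. By Lemma 1,
$$
\mathbb E[g(U_j)\mid \mathbf W^{(j)}]=\mathbb E[g(U_j)\,w\mid \mathbf W^{(j)}],\qquad \mathbb E[w\mid \mathbf W^{(j)}]=\mathbb E[g(U_j)^2w]=1-1/\Lambda_j .
$$
The conditional Cauchy–Schwarz inequality with weight $w$ gives $\rho_j^2\le(1-1/\Lambda_j)^2$. Now apply Theorem 1. □

### 3.2. A bound based on the distance to independence

Suppose that $\|c-1\|_{C^1}=\varepsilon$ is small. A change in one input propagates through all the conditional quantiles, so the pointwise estimate of the entries of $J$ grows like $(1+O(\varepsilon))^d$. Inserting it in Theorem 2 requires $\varepsilon$ to be of order about $1/d$. The next result reaches $1/\sqrt d$.

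**Theorem 3.** There is an absolute constant $C$ such that, under (A1)–(A2),
$$
\operatorname{Tr}(\mathsf K)\ \ge\ \big(1-C\sqrt d\,\|c-1\|_{C^1}\big)\,\mathbb V[f(\mathbf X)]
$$
for every $d\geq 2$ and every square-integrable $f$.

*Proof.* See Appendix B. □

**Remark 1.** A martingale argument shows that the columns of $J$ are rarely large. This is not enough, because $f$ may be concentrated on a rare event. The proof therefore reveals the entries of $\mathbf W^{(j)}$ one at a time and stops as soon as the column starts to grow. At that moment, the conditional law of $U_j$ still has a bounded density outside a small set of values of $X_j$.

## 4. Optimality of the bounds

Both constructions use a cutoff. For $\delta\in(0,1/4)$, fix a smooth $T:[0,1]\to[0,1]$ with $T(0)=T(1)=0$ and $T=1$ on $[\delta,1-\delta]$. Let $\Omega_\delta:=[\delta,1-\delta]^d$. We also fix a smooth sawtooth $s$: an odd, $1$-periodic function with $|s|\le1/2$ and $s(y)=y$ for $|y|\le(1-\delta)/2$.

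### 4.1. Optimality of the bound based on the dependent Jacobian

Moving a little mass near the boundary of the cube shifts the conditional quantiles in its interior by prescribed amounts.

**Lemma 2.** Let $\sigma_1,\dots,\sigma_d$ be smooth functions on $[0,1]^d$ with zero integrals, such that $\sigma_k$ does not depend on $x_k$. Let $\sigma_{k,A}$ be the integral of $\sigma_k$ over the coordinates outside $A$. If
$$
c(\mathbf x):=1+\sum_{k=1}^dT'(x_k)\,\sigma_k(\mathbf x)
$$
is positive, then it satisfies (A1)–(A2), and $c_A=1+\sum_{k\in A}T'(x_k)\sigma_{k,A}$. Moreover,
$$
F_k(x_k\mid \mathbf x_A)=x_k+\sigma_{k,A}(\mathbf x_A)\qquad\text{for }\mathbf x\in\Omega_\delta,\ k\notin A. \tag{3}
$$

*Proof.* The $k$-th term has zero integral in $x_k$. This gives the formula for $c_A$, and hence $c_{\{k\}}=1$. For $\mathbf x\in\Omega_\delta$, we have $c_A(\mathbf x_A)=1$ and $c_{A\cup\{k\}}(\mathbf x_A,u)=1+T'(u)\sigma_{k,A}(\mathbf x_A)$. Integrating over $u\in[0,x_k]$ gives (3). □

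**Theorem 4.** Let $d\ge2$, $\lambda_2,\dots,\lambda_d>1$ and $\varepsilon>0$. There exist a smooth density $c$ satisfying (A1)–(A2) and a function $f(\mathbf x)=\cos\big(2\pi\sum_kM_kx_k\big)$, with positive integers $M_k$, such that
$$
\sup|c-1|\le\varepsilon,\qquad \Lambda_j\le\lambda_j\ \ (2\le j\le d),\qquad \operatorname{Tr}(\mathsf K)\le\big(\Pi(\boldsymbol\lambda)+\varepsilon\big)\,\mathbb V[f(\mathbf X)].
$$
If $d=2$, the density can be chosen so that also $\kappa\le1/\lambda_2+\varepsilon$.

*Proof.* See Appendix C. □

**Corollary 1.** Let $\lambda_j>1$ and $\varepsilon>0$. Let $\kappa^*$ be the infimum of $\kappa$ over the densities satisfying (A1)–(A2), $\Lambda_j\le\lambda_j$ for $2\le j\le d$, and $\sup|c-1|\le\varepsilon$. Then
$$
e^{-1}\,\Pi(\boldsymbol\lambda)\le\kappa^*\le\Pi(\boldsymbol\lambda),
$$
and $\kappa^*=1/\lambda_2$ if $d=2$. For a fixed sequence $(\lambda_j)_{j\ge2}$, the constant $\kappa^*$ stays bounded away from zero as $d\to\infty$ if and only if $\sum_j(\lambda_j-1)^2<\infty$.

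*Proof.* Combine Theorems 2 and 4, noting that $\Pi$ is decreasing in each argument. The infinite product is positive exactly when $\sum_j(1-1/\lambda_j)^2<\infty$, which is equivalent to the stated condition. □

In particular, a common bound $\Lambda_j\le\lambda$ with $\lambda>1$ guarantees only a constant that is exponentially small in $d$. Uniform closeness of $c$ to one does not help.

### 4.2. Optimality of the exponent of the dimension

The densities of Theorem 4 oscillate rapidly. In high dimension, the same failure occurs with densities whose partial derivatives are small up to any fixed order.

**Theorem 5.** Let $q\ge1$ be an integer, $0<\beta<1/2$ and $\varepsilon>0$. For all sufficiently large $d$, there exist a smooth density $c$ satisfying (A1)–(A2) and a smooth function $f$ such that
$$
\|c-1\|_{C^q}\le d^{-\beta},\qquad |f|\le1,\qquad \mathbb V[f(\mathbf X)]=\tfrac12,\qquad \operatorname{Tr}(\mathsf K)\le\varepsilon .
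$$

*Proof.* See Appendix D. □

The construction passes a tiny signal from $X_d$ through a chain of blocks of inputs. Each block amplifies it by a power of $d$. The amplified signal cancels the effect of $X_d$ on $f$.

**Corollary 2.** Fix an integer $q\ge1$ and $\beta>0$. Among the densities satisfying (A1)–(A2),
$$
\lim_{d\to\infty}\ \inf\big\{\kappa\ :\ \|c-1\|_{C^q}\le d^{-\beta}\big\}=
\begin{cases}1&\text{if }\beta>1/2,\\ 0&\text{if }\beta<1/2.\end{cases}
$$

*Proof.* Use Theorem 3 in the first case and Theorem 5 in the second. □

## 5. Illustrations

### 5.1. Gaussian inputs

Let $\mathbf Y\sim\mathcal N(\mathbf 0,\mathcal R)$, with $\mathcal R$ a nonsingular correlation matrix. Its copula satisfies (A1). On the Gaussian scale, $U_j$ is the normalized residual of $Y_j$ given $\mathbf Y_{[j-1]}$, and $\mathbf W^{(j)}$ spans the orthogonal complement of $Y_j$ in the span of $Y_1,\dots,Y_j$. The maximal correlation of a Gaussian pair is its absolute correlation [17]. Applying this to the residual and its projection on that complement gives $1-\rho_j^2=\mathbb V[Y_j\mid \mathbf Y_{[j-1]}]$. Thus $\Delta=\det\mathcal R$.

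For $f=\mathbf a\cdot\mathbf Y$, we have $\mathsf K_{jj}=(\mathcal R\mathbf a)_j^2$. Hence
$$
e^{-1}\det\mathcal R\le\kappa\le\lambda_{\min}(\mathcal R).
$$
Take equal negative correlations, so that $\mathcal R$ has one eigenvalue $\lambda<1$ and $d-1$ eigenvalues $(d-\lambda)/(d-1)$. Then $\kappa/\Delta\le\big(\frac{d-1}{d-\lambda}\big)^{d-1}$, which tends to $1/e$ as $\lambda\to0$ and $d\to\infty$. The constant $1/e$ in Theorem 1 is therefore optimal.

### 5.2. A ridge function with nearly independent inputs

Apply Lemma 2 with $d=2$, $\sigma_1=s(Mx_2)/M$ and $\sigma_2=s(Mx_1)/M$, where $M$ is a large integer. Let $f=\cos2\pi M(x_1+x_2)$. On $\Omega_\delta$, Equation (3) gives
$$
MZ^{(1)}_2=MX_2+s(MX_1).
$$
Also $s(MX_1)\equiv MX_1 \pmod 1$ with probability at least $1-\delta$. Thus $f=\cos2\pi MZ_2^{(1)}$ with probability at least $1-5\delta$. By (2) and symmetry, $\operatorname{Tr}(\mathsf K)\le40\delta$, whereas $\mathbb V[f]\to1/2$ as $M\to\infty$.

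For fixed $\delta$, we have $c-1=O(1/M)$ and $\nabla c=O(1)$. So $c\to1$ in every Hölder norm of exponent less than one. Such a norm cannot replace the $C^1$ norm in Theorem 3, even for $d=2$.

Now add an independent uniform input $X_3$, and consider $f+\delta^{1/4}x_3$. The matrix $\mathsf K$ is block diagonal, with $\mathsf K_{33}=\delta^{1/2}/12$. For small $\delta$ and large $M$, the first active variable is $X_3$, and its eigenvalue is a fraction $1-O(\delta^{1/2})$ of the trace. Yet $X_3$ explains only a fraction $O(\delta^{1/2})$ of the variance, and $X_1+X_2$ explains the rest.

## 6. Conclusion

We have quantified when the eigenvalues of the sensitivity matrix of [1] account for the output variance, for quantile dependency models with a fixed ordering and positive $C^1$ copula densities. Bounds on the weighted pivots of the dependent Jacobian determine the worst-case constant within a factor $e$. Uniform closeness of the density to one gives no guarantee. For closeness in $C^q$ with $q\ge1$, the critical distance is $d^{-1/2+o(1)}$.

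The lower bounds concern the trace, and they do not bound the error of an active subspace of positive dimension. We have not determined the exact constant in Corollary 1 for $d\ge3$, or the behavior at $\beta=1/2$ in Corollary 2.

## Appendix A. Proof of Theorem 1

Let $Q_j:=\mathbb E[\,\cdot\mid U_{j+1},\dots,U_d]$. Then $Q_1=P_1$, and $Q_d$ is the expectation. Put $\kappa_1:=1$, and let $\kappa_j\in[0,\kappa_{j-1}]$ be the smaller eigenvalue of
$$
N_j:=\begin{pmatrix}\kappa_{j-1}&\rho_j\sqrt{\kappa_{j-1}}\\ \rho_j\sqrt{\kappa_{j-1}}&1\end{pmatrix}.
$$
The larger eigenvalue is $1+\kappa_{j-1}-\kappa_j$. We claim that, as operators on $L^2$,
$$
\kappa_{j-1}(I-Q_{j-1})+(I-P_j)\succeq\kappa_j(I-Q_j). \tag{4}
$$

The ranges of $Q_{j-1}$ and $P_j$ contain that of $Q_j$. So both sides of (4) vanish on the range of $Q_j$ and preserve $H:=\ker Q_j$. Take $a\in H\cap\operatorname{ran}Q_{j-1}$ and $b\in H\cap\operatorname{ran}P_j$. The vector $(U_{j+1},\dots,U_d)$ is independent of $(U_j,\mathbf W^{(j)})$. Given this vector, $a$ and $b$ are centered functions of $U_j$ and $\mathbf W^{(j)}$, respectively. Therefore $|\mathbb E[ab]|\le\rho_j\|a\|\|b\|$.

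It follows that the map $B(a,b):=\sqrt{\kappa_{j-1}}\,a+b$ satisfies $\|B\|^2\le\lambda_{\max}(N_j)=1+\kappa_{j-1}-\kappa_j$. Since $BB^*=\kappa_{j-1}Q_{j-1}+P_j$ on $H$, this proves (4). By induction, $\sum_{i\le j}(I-P_i)\succeq\kappa_j(I-Q_j)$, and so $\kappa\ge\kappa_d$.

Computing $\det N_j$ in two ways gives
$$
\kappa_{j-1}(1-\rho_j^2)=\kappa_j(1+\kappa_{j-1}-\kappa_j)\le\kappa_je^{\kappa_{j-1}-\kappa_j}.
$$
Hence $\kappa_de^{1-\kappa_d}\ge\Delta$. The function $xe^{1-x}$ increases on $[0,1]$, so $\kappa e^{1-\kappa}\ge\Delta$. The two consequences follow from $e^{1-\kappa}\le e$ and $\log\kappa+1-\kappa\le-(1-\kappa)^2/2$.

For $d=2$, we have $\kappa\ge\kappa_2=1-\rho_2$. Conversely, let $a(U_2)$ and $b(\mathbf W^{(2)})$ be centered, with unit variances and correlation $\rho\ge0$. For $f=a+b$, Equation (2) gives $\mathsf K_{11}\le\|b-\rho a\|^2=1-\rho^2$, and likewise $\mathsf K_{22}\le1-\rho^2$. As $\mathbb V[f]=2(1+\rho)$, we get $\kappa\le1-\rho$. Let $\rho\to\rho_2$. □

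## Appendix B. Proof of Theorem 3

Put $\varepsilon:=\|c-1\|_{C^1}$. We may assume that $0<\varepsilon\sqrt d\le\varepsilon_0$, where $\varepsilon_0\le1/100$ is a sufficiently small absolute constant. Otherwise the claim is trivial once $C\ge1/\varepsilon_0$. Below, $C$ denotes absolute constants. Every marginal density satisfies $\|c_A-1\|_{C^1}\le\varepsilon$.

**Step 1: derivatives of conditional distribution functions.** List some distinct inputs in any order as $Y_0,\dots,Y_n$. Let $p_k$ be the density of $(Y_0,\dots,Y_k)$, and let $\mathcal F_k$ be the $\sigma$-field that this vector generates. The conditional distribution function of $Y_k$ is
$$
G_k=y_k+\frac1{p_{k-1}}\int_0^{y_k}(p_k-p_{k-1})\,dy_k' .
$$
For $i<k$, put $b_{ki}:=\sup_{y_k}|\partial_iG_k|$. We claim that
$$
|\partial_kG_k-1|\le3\varepsilon,\qquad b_{ki}\le3\varepsilon,\qquad \mathbb E\Big[\sum_{k>l}b_{ki}^2\,\Big|\,\mathcal F_l\Big]\le4\varepsilon^2\quad(l\ge i). \tag{5}
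$$
Indeed, $\partial_kG_k=p_k/p_{k-1}$ and
$$
b_{ki}\le\frac1{1-\varepsilon}\int_0^1|\partial_ip_k-\partial_ip_{k-1}|\,dy_k+\frac{\varepsilon}{(1-\varepsilon)^2}\int_0^1|p_k-p_{k-1}|\,dy_k ,
$$
which gives the first two bounds.

Under Lebesgue measure, $(\partial_ip_k)_{k\ge i}$ and $(p_k-1)_k$ are martingales bounded by $\varepsilon$. Their increments are orthogonal. By the Jensen and Minkowski inequalities, the conditional expectation in (5), taken under Lebesgue measure, is at most $\varepsilon^2/(1-\varepsilon)^4$. The true conditional density is $p_n/p_l\le(1+\varepsilon)/(1-\varepsilon)$. This proves (5).

Apply (5) to the order $X_1,\dots,X_d$. With $B_j:=\sum_{i<j}\sup_{x_j}|\partial_iU_j|^2$, we obtain
$$
|\partial_jU_j-1|\le3\varepsilon,\qquad|\partial_iU_j|\le3\varepsilon\ \ (i<j),\qquad\sum_{j=2}^d\mathbb E[B_j]\le4d\varepsilon^2. \tag{6}
$$
Since $B_j$ is a function of $\mathbf X_{[j-1]}$, it is independent of $U_j$.

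**Step 2: moments of a column of $J$.** Fix $j\ge2$ and put $n:=j-1$. From now on, use the order $(Y_0,\dots,Y_n)=(X_j,X_1,\dots,X_n)$. Let $v_0:=1$, $v_k:=J_{kj}$ for $1\le k\le n$, and $S_k:=\sum_{i=0}^k|v_i|$.

The functions $G_k=Z_k^{(j)}$ are constant along $J^{(j)}$, so $\sum_{i\le k}v_i\,\partial_iG_k=0$. Hence $v_k$ is $\mathcal F_k$-measurable, and (5) gives
$$
|v_k|\le2\sum_{i<k}b_{ki}|v_i|\le6\varepsilon S_{k-1},\qquad S_k\le2S_{k-1}. \tag{7}
$$
Put $\theta:=4\varepsilon\sqrt d$. We condition the $i$-th term below on $\mathcal F_{\max(i,l)}$, and use (5) with the Cauchy–Schwarz inequality:
$$
\mathbb E[S_n-S_l\mid\mathcal F_l]\le2\sum_{i=0}^n\mathbb E\Big[|v_i|\sum_{k>\max(i,l)}b_{ki}\,\Big|\,\mathcal F_l\Big]\le\theta\,\mathbb E[S_n\mid\mathcal F_l].
$$
Thus $\mathbb E[S_n-S_l\mid\mathcal F_l]\le2\theta S_l$.

This inequality improves itself, as in Gehring's lemma [18]. For $\lambda\ge1$, stop at the first $l$ with $S_l\ge\lambda$. At that index $S_l\le2\lambda$, so Markov's inequality gives
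$$
\mathbb P(S_n\ge4\lambda)\le2\theta\,\mathbb P(S_n\ge\lambda).
$$
Therefore $\mathbb P(S_n\ge4^k)\le(2\theta)^k$. For small $\varepsilon_0$, it follows that $\mathbb E[S_n^8]\le C$.

**Step 3: a stopping index.** Write $t:=X_j$ and $\mathbf W:=\mathbf W^{(j)}$, which are independent and uniform. Then $S_k$ is a continuous function of $(t,W_1,\dots,W_k)$. Put
$$
A_k(W_1,\dots,W_k):=\int_0^1S_k^8\,dt .
$$
Let $\tau$ be the first $k\le n$ with $A_k>\varepsilon^{-2}$, and let $\tau=\infty$ if there is none. Since $A_0=1$, Step 2 and (7) give
$$
\mathbb P(\tau<\infty)\le C\varepsilon^2,\qquad A_\tau\le2^8\varepsilon^{-2}\ \text{ on }\{\tau<\infty\}. \tag{8}
$$
Let $g$ be centered with unit norm, and put $h:=\mathbb E[g(U_j)\mid\mathbf W]$. We bound $\mathbb E[h^2]$ separately on $\{\tau=\infty\}$ and $\{\tau<\infty\}$.

**Step 4: the event $\tau=\infty$.** By Lemma 1, $h=\mathbb E[g(U_j)(1-D_j)\mid\mathbf W]$, where
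$$
D_j=\partial_jU_j+\sum_{i=1}^nv_i\,\partial_iU_j .
$$
Where $S_n>\varepsilon^{-1/2}$, Equation (6) gives $(1-D_j)^2\le9\varepsilon^2S_n^2\le9\varepsilon^5S_n^8$. On $\{\tau=\infty\}$, the integral of this bound over $t$ is at most $9\varepsilon^3$.

Where $S_n\le\varepsilon^{-1/2}$, Equation (7) gives $\sum_{i\ge1}v_i^2\le6\varepsilon S_n^2\le6$. Hence $(1-D_j)^2\le18\varepsilon^2+12B_j$.

Split the conditional expectation into these two parts, and apply the Cauchy–Schwarz inequality to each. As $B_j$ is independent of $U_j$,
$$
\mathbb E[h^2;\tau=\infty]\le18\varepsilon^3+2\,\mathbb E\big[g(U_j)^2(18\varepsilon^2+12B_j)\big]\le C\big(\varepsilon^2+\mathbb E[B_j]\big). \tag{9}
$$

**Step 5: the event $\tau=k$.** Fix values of $W_1,\dots,W_k$ for which $\tau=k$. They determine curves $x_1(t),\dots,x_k(t)$. Let $N$ be the union of the closed subintervals of $[0,1]$ on which the average of $S_k$ exceeds $\varepsilon^{-1/2}$. On such an interval, the average of $S_k^8$ exceeds $\varepsilon^{-4}$. The Hardy–Littlewood weak-type inequality and (8) give
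$$
|N|\le C\varepsilon^4A_k\le C\varepsilon^2 .
$$

For a fixed $\mathbf y\in[0,1]^{n-k}$, define
$$
\phi_{\mathbf y}(t):=U_j\big(x_1(t),\dots,x_k(t),\mathbf y,t\big).
$$
By (6), $|\phi_{\mathbf y}'-1|\le3\varepsilon S_k$. Thus, for $t\notin N$ and every $t'\ne t$,
$$
\frac{\phi_{\mathbf y}(t')-\phi_{\mathbf y}(t)}{t'-t}\ge1-3\sqrt\varepsilon\ge\frac12 .
$$
So $\phi_{\mathbf y}$ is injective on $N^c$, with derivative at least $1/2$ there. Consequently $\int_{N^c}g(\phi_{\mathbf y}(t))^2dt\le2$.

Given $(t,W_1,\dots,W_k)$, the density of $(X_{k+1},\dots,X_n)$ is $p_n/p_k\le2$. The set $N$ does not depend on $\mathbf y$, so integration over $\mathbf y$ gives
$$
\mathbb E\big[g(U_j)^2\mathbf 1_{t\notin N}\mid W_1,\dots,W_k\big]\le4\qquad\text{on }\{\tau=k\}.
$$
Moreover, by the Cauchy–Schwarz inequality,
$$
h^2\le2|N|\,\mathbb E[g(U_j)^2\mid\mathbf W]+2\,\mathbb E[g(U_j)^2\mathbf 1_{t\notin N}\mid\mathbf W].
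$$
Summing over $k$ and using (8), we obtain
$$
\mathbb E[h^2;\tau<\infty]\le C\varepsilon^2+8\,\mathbb P(\tau<\infty)\le C\varepsilon^2. \tag{10}
$$

**Step 6: summation.** Equations (9) and (10) give $\rho_j^2\le C(\varepsilon^2+\mathbb E[B_j])$. By (6), $\sum_j\rho_j^2\le Cd\varepsilon^2$, which is at most $1/2$ for small $\varepsilon_0$. Then $\log(1/\Delta)\le2\sum_j\rho_j^2$, and Theorem 1 yields $\kappa\ge1-C\varepsilon\sqrt d$. □

## Appendix C. Proof of Theorem 4

**Step 1: the density.** For $k\ge2$, choose $\eta_k\in(1/\lambda_k,1)$. Let $R_k^0$ be the continuous staircase that equals the nearest integer at all points within distance $(1-\eta_k)/2$ of an integer, and has slope $1/\eta_k$ elsewhere. Let $R_k$ be its convolution with a narrow, smooth, even probability density. Then
$$
R_k(y+1)=R_k(y)+1,\qquad 0\le R_k'\le1/\eta_k .
$$
The function $s_k(y):=y-R_k(y)$ is odd and $1$-periodic, so it has zero mean. Put $s_1:=0$ and $R_1(y):=y$.

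For a large even integer $M$, set $M_k:=M^{d+1-k}$ and $\Theta_k:=\sum_{i\le k}M_ix_i$, with $\Theta_0=0$. Apply Lemma 2 with
$$
\sigma_k:=\frac{s_k(\Theta_{k-1})}{M_k}+\mathbf 1_{k<d}\,\frac{x_{k+1}-1/2}{M},
$$
and take $f:=\cos2\pi\Theta_d$. In this appendix, the constants in $O(\cdot)$ may depend on everything except $M$ and $\mathbf x$. We have $c=1+O(1/M)$, and $\mathbb P(\mathbf X\notin\Omega_\delta)\le2d\delta$.

**Step 2: the entries $\mathsf K_{jj}$ for $j\ge2$.** By (3), on $\Omega_\delta$ and for $k\ne j$,
$$
M_kZ^{(j)}_k+R_k(\Theta_{k-1})=\begin{cases}\Theta_k&\text{if }k\ne j-1,\\ \Theta_j-M_j/2&\text{if }k=j-1.\end{cases} \tag{11}
$$
These relations recover $\Theta_1,\dots,\Theta_{j-2},\Theta_j,\dots,\Theta_d$ successively from $\mathbf Z^{(j)}$. So $f$ agrees on $\Omega_\delta$ with a function of $\mathbf Z^{(j)}$ bounded by one. By (2), $\mathsf K_{jj}\le8d\delta$.

**Step 3: the entry $\mathsf K_{11}$.** Define $Y_1:=M_1U_1$ and $Y_k:=M_kU_k+R_k(Y_{k-1})$, and put $\tilde f:=\cos2\pi Y_d$. By (3), $Y_k=\Theta_k$ on $\Omega_\delta$. Hence $\|f-\tilde f\|_{L^2}^2\le8d\delta$.

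Modulo one, the variables $M_kU_k$ are independent and uniform. Thus $\mathbb V[\tilde f]=1/2$. Let $Y_k'$ be obtained by replacing $U_1$ with an independent copy. Then
$$
\|\tilde f-P_1\tilde f\|_{L^2}^2=\tfrac12\,\mathbb E\big[(\cos2\pi Y_d-\cos2\pi Y_d')^2\big]. \tag{12}
$$
This quantity depends only on the functions $R_k$. As the smoothing narrows, it converges to its value for the staircases $R_k^0$.

We compute that value, working modulo one. If $Y_{k-1}=Y_{k-1}'$, then $Y_k=Y_k'$. If $Y_{k-1}$ and $Y_{k-1}'$ are independent and uniform, then $R_k^0(Y_{k-1})-R_k^0(Y'_{k-1})$ is zero with probability $(1-\eta_k)^2$, and is uniform otherwise. In the latter case, adding the common uniform variable $M_kU_k$ makes $Y_k$ and $Y_k'$ independent and uniform. So the law of $(Y_d,Y_d')$ is a mixture of the diagonal law and the independent uniform law, and the latter has weight
$$
p:=\prod_{k=2}^d\big(1-(1-\eta_k)^2\big).
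$$
The limit of (12) is therefore $p/2$. Note that $p\to\Pi(\boldsymbol\lambda)$ as $\eta_k\downarrow1/\lambda_k$.

**Step 4: the pivots.** Fix $j\ge2$, and write $u:=x_{j-1}$ and $v:=x_j$. Lemma 2 gives
$$
c_{[j]}=c_{[j-1]}+\frac{T'(u)(v-1/2)}{M}+\frac{T'(v)\,s_j(\Theta_{j-1})}{M_j}.
$$
It also gives $c_{[j-1]}=1+O(1/M)$ and $\partial_uc_{[j-1]}=O(1/M)$.

The last two terms in the display have zero integral in $u$. Hence $X_j$ is independent of $\mathbf X_{[j-2]}$, and $J_{kj}=0$ for $k\le j-2$. Moreover,
$$
U_j=v+\frac1{c_{[j-1]}}\Big[\frac{T'(u)\,v(v-1)}{2M}+\frac{T(v)s_j(\Theta_{j-1})}{M_j}\Big],\qquad Z^{(j)}_{j-1}=\frac1{c_{[j-2]}}\int_0^uc_{[j]}\,du'.
$$
Since $\int_0^us_j(\Theta_{j-2}+M_{j-1}u')\,du'=O(1/M)$, differentiation yields
$$
\partial_vU_j=1+O(1/M),\qquad \partial_uU_j=M\,T(v)s_j'(\Theta_{j-1})+O(1),
$$
$$
J_{j-1,j}=-\frac{\partial_vZ^{(j)}_{j-1}}{\partial_uZ^{(j)}_{j-1}}=-\frac{T(u)}M+O(M^{-2}).
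$$
Consequently,
$$
D_j=1+T(u)T(v)\big(R_j'(\Theta_{j-1})-1\big)+O(1/M)\le1/\eta_j+O(1/M).
$$

**Step 5: choice of the parameters.** Choose each $\eta_k$ close to $1/\lambda_k$, then a narrow smoothing, and then a small $\delta$. Steps 2 and 3 give the bound on the trace, uniformly in $M$. Finally, choose $M$ so large that $c>0$, $\sup|c-1|\le\varepsilon$ and $\Lambda_j\le\lambda_j$ for all $j\geq 2$.

For $d=2$, Equation (11) shows that $\cos2\pi M_1Z_1^{(2)}=\tilde f$ on $\Omega_\delta$, because $M$ is even. The correlation between $\tilde f$ and $\cos2\pi M_2U_2$ is $\mathbb E[\cos2\pi R_2(Y_1)]$. It tends to $1-\eta_2$ as the smoothing narrows. The parameters can thus be chosen so that also $\rho_2\ge1-1/\lambda_2-\varepsilon$. Theorem 1 then gives $\kappa\le1/\lambda_2+\varepsilon$. □

## Appendix D. Proof of Theorem 5

Put $\nu:=(1/2-\beta)/3$, $m:=\lceil q/\nu\rceil$ and $n:=\lfloor(d-3)/m\rfloor$. Define
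$$
\omega:=n^{-1/2-\nu},\qquad b:=n^{-\beta-\nu},\qquad L:=bn\omega=n^{\nu},\qquad M:=\lceil1/b\rceil,\qquad a:=bL^{-m}.
$$
We fix $\delta$ and let $d\to\infty$. Then $n\omega^2\to0$, $Ma\to0$ and $M\le n$. The constants in $O(\cdot)$ depend only on $q$, $\beta$, $T$ and $s$. The symbol $o_P(1)$ denotes a variable that tends to zero in probability.

**Step 1: one block.** For $\mathbf x\in[0,1]^n$, let $\Sigma(\mathbf x):=\sum_k(x_k-1/2)$. Define real functions $\varphi_k,\psi_k$ by
$$
\varphi_k+\mathrm i\psi_k:=\prod_{i\le k}\big(1+\mathrm i\,\omega(6-12x_i)\big).
$$
Such products are a classical device for building bounded martingales; see [19]. For large $d$, their moduli are at most $(1+36\omega^2)^{n/2}\le2$. All their partial derivatives of positive order are $O(\omega)$.

For $|\theta|\le b$, the function $1+\theta\psi_n$ is a probability density, and its first $k$ coordinates have density $1+\theta\psi_k$. Since $\psi_k=\psi_{k-1}+\omega(6-12x_k)\varphi_{k-1}$, its Rosenblatt transform is
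$$
z_k=x_k+6x_k(1-x_k)\,\alpha_k,\qquad\alpha_k:=\frac{\theta\omega\varphi_{k-1}}{1+\theta\psi_{k-1}}. \tag{13}
$$
Let $\mathbf x(\theta,\mathbf z)$ be the inverse map. We have
$$
\alpha_k=O(b\omega),\qquad\partial_\theta\alpha_k=\omega\big(\varphi_{k-1}+O(b)\big),\qquad\partial_{x_i}\alpha_k=O(b\omega^2).
$$
Differentiate (13) in $\theta$ at fixed $\mathbf z$. With $\mu:=\max_k|\partial_\theta x_k|$, this gives
$$
\big(1+O(b\omega)\big)\,\partial_\theta x_k=-6x_k(1-x_k)\,\omega\varphi_{k-1}+O(b\omega)+O(bn\omega^2\mu).
$$
Hence $\mu=O(\omega)$. Also $x_k-z_k=O(b\omega)$, so $\varphi_{k-1}(\mathbf x)-\varphi_{k-1}(\mathbf z)=O(bn\omega^2)=O(b)$. Summing over $k$, we find, uniformly in $\mathbf z$ and $|\theta|\le b$,
$$
\partial_\theta\,\Sigma(\mathbf x(\theta,\mathbf z))=-n\omega\big(\Gamma(\mathbf z)+O(b)\big),\qquad\Gamma(\mathbf z):=\frac1n\sum_{k=1}^n6z_k(1-z_k)\varphi_{k-1}(\mathbf z). \tag{14}
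$$
For uniform $\mathbf z$, we have $\mathbb E[(\varphi_k-1)^2]\le(1+12\omega^2)^n-1\to0$ and $\mathbb E[6z_k(1-z_k)]=1$. By the law of large numbers, $\Gamma(\mathbf z)=1+o_P(1)$.

**Step 2: the density.** List the inputs in this order: $m$ blocks $\mathbf x^1,\dots,\mathbf x^m$ of size $n$, then $y_1,\dots,y_{n'}$ with $n':=d-1-mn\ge2$, and finally $t=x_d$. Put
$$
\Sigma_l:=\Sigma(\mathbf x^l),\qquad\theta_1:=a\,s(Mt),\qquad\theta_{l+1}:=-b\,s(\Sigma_l),\qquad\Phi:=\Sigma_m+\sum_iy_i,
$$
and
$$
c:=\prod_{l=1}^m\big(1+\theta_l\psi_n(\mathbf x^l)\big)\cdot\Big(1+\frac{T'(t)\,s(\Phi)}M\Big).
$$
Integrate out $\mathbf y$, and then the blocks in reverse order. This shows that $t$ is uniform, and that the factors are the successive conditional densities of $\mathbf x^1,\dots,\mathbf x^m,\mathbf y$, given $t$ and the preceding blocks.

The other marginals are also uniform. For $y_i$, integrate the last factor over another coordinate of $\mathbf y$. A coordinate of block $l$ has density $1+\mathbb E[\theta_l]\,\omega(6-12x)$. The law of $\theta_1$ is symmetric, $s$ is odd, and the reflection $\mathbf x\mapsto\mathbf 1-\mathbf x$ changes the signs of $\psi_n$ and $\Sigma$. By induction, every $\theta_l$ has a symmetric law, so $\mathbb E[\theta_l]=0$.

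Since $aM^q\le b\,n^{q-m\nu}\le b$, each of the $m+1$ factors differs from one by $O(b)$ in the $C^q$ norm. The Leibniz rule gives
$$
\|c-1\|_{C^q}=O(b)=o(d^{-\beta}).
$$
In particular, (A1)–(A2) hold for large $d$.

**Step 3: the function.** Take $f:=\cos2\pi MU_d$. It is smooth, and its variance is $1/2$. For $j<d$, the variable $U_d$ is an entry of $\mathbf Z^{(j)}$, so $\mathsf K_{jj}=0$. It remains to bound $\mathsf K_{dd}$.

Only the first and last factors of $c$ depend on $t$, and the first is $1+O(a)$. Therefore
$$
MU_d=Mt+T(t)\,s(\Phi)+O(Ma). \tag{15}
$$
The vector $\mathbf Z^{(d)}$ consists of uniform blocks $\mathbf z^1,\dots,\mathbf z^m$, with $\mathbf x^l=\mathbf x(\theta_l,\mathbf z^l)$, followed by entries $z_1',\dots,z'_{n'}$. When $t\in[\delta,1-\delta]$, the last factor of $c$ equals one, so $z_i'=y_i$. Define functions of $\mathbf Z^{(d)}$ alone by
$$
\bar\theta_1:=0,\qquad\bar\Sigma_l:=\Sigma(\mathbf x(\bar\theta_l,\mathbf z^l)),\qquad\bar\theta_{l+1}:=-b\,s(\bar\Sigma_l).
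$$
By (14) and the mean value theorem,
$$
\Sigma_l-\bar\Sigma_l=-n\omega\,(\theta_l-\bar\theta_l)\,(1+o_P(1)). \tag{16}
$$

Let $E$ be the event that $t\in[\delta,1-\delta]$ and that each of $Mt,\Phi,\Sigma_1,\dots,\Sigma_{m-1}$ lies within $1/2-\delta$ of an integer. Under Lebesgue measure, these variables are uniform modulo one. Since $c\le2$, we have $\mathbb P(E^c)\le4(m+2)\delta$. We claim that, on $E$,
$$
\Sigma_l-\bar\Sigma_l=-L^{l-m}\,s(Mt)\,(1+o_P(1)),\qquad l=1,\dots,m. \tag{17}
$$
For $l=1$, this is (16), because $n\omega a=L^{1-m}$. Suppose it holds for some $l<m$. Outside an event of vanishing probability, we then have $|\Sigma_l-\bar\Sigma_l|\le\delta/2$ on $E$. Both points lie in one interval on which $s$ has slope one, so
$$
\theta_{l+1}-\bar\theta_{l+1}=-b(\Sigma_l-\bar\Sigma_l).
$$
Equation (16) and $bn\omega=L$ give (17) for $l+1$.

On $E$, we have $T(t)=1$, and $s(\Phi)\equiv\Phi$ and $s(Mt)\equiv Mt$ modulo one. Combining (15) with (17) for $l=m$ yields
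$$
MU_d\equiv\bar\Sigma_m+\sum_iz_i'+o_P(1)\pmod 1\qquad\text{on }E.
$$
The sum $\bar\Sigma_m+\sum_iz_i'$ is a function of $\mathbf Z^{(d)}$. By (2) and bounded convergence,
$$
\operatorname{Tr}(\mathsf K)=\mathsf K_{dd}\le16(m+2)\delta+o(1).
$$
Since $m$ does not depend on $\delta$, we conclude by choosing $\delta$ small and then $d$ large. □

## References

1. M. Lamboni, S. Kucherenko, Active subspace methods and derivative-based Shapley effects for functions with non-independent variables, arXiv preprint, January 2026.
2. I. M. Sobol', Sensitivity estimates for nonlinear mathematical models, Math. Model. Comput. Exp. 1 (1993) 407–414.
3. P. G. Constantine, E. Dow, Q. Wang, Active subspace methods in theory and practice: applications to kriging surfaces, SIAM J. Sci. Comput. 36 (2014) A1500–A1524.
4. B. Efron, C. Stein, The jackknife estimate of variance, Ann. Statist. 9 (1981) 586–596.
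5. J. M. Steele, An Efron–Stein inequality for nonsymmetric statistics, Ann. Statist. 14 (1986) 753–758.
6. M. Rosenblatt, Remarks on a multivariate transformation, Ann. Math. Statist. 23 (1952) 470–472.
7. T. A. Mara, S. Tarantola, P. Annoni, Non-parametric methods for global sensitivity analysis of model output with dependent inputs, Environ. Model. Softw. 72 (2015) 173–183.
8. M. Lamboni, S. Kucherenko, Multivariate sensitivity analysis and derivative-based global sensitivity measures with dependent variables, Reliab. Eng. Syst. Saf. 212 (2021) 107519.
9. M. Lamboni, On dependency models and dependent generalized sensitivity indices, arXiv:2104.12938.
10. S. Kucherenko, S. Tarantola, P. Annoni, Estimation of global sensitivity indices for models with dependent variables, Comput. Phys. Commun. 183 (2012) 937–946.
11. J. L. Hart, P. A. Gremaud, An approximation theoretic perspective of Sobol' indices with dependent variables, arXiv:1801.01359.
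12. R. Holley, D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, J. Stat. Phys. 46 (1987) 1159–1194.
13. Y. Amit, Convergence properties of the Gibbs sampler for perturbations of Gaussians, Ann. Statist. 24 (1996) 122–140.
14. P. Caputo, G. Menz, P. Tetali, Approximate tensorization of entropy at high temperature, Ann. Fac. Sci. Toulouse Math. 24 (2015) 691–716.
15. F. Ascolani, H. Lavenant, G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.
16. K. T. Smith, D. C. Solmon, S. L. Wagner, Practical and mathematical aspects of the problem of reconstructing objects from radiographs, Bull. Amer. Math. Soc. 83 (1977) 1227–1270.
17. H. O. Lancaster, Some properties of the bivariate normal distribution considered in the form of a contingency table, Biometrika 44 (1957) 289–292.
18. F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, Acta Math. 130 (1973) 265–277.
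19. D. L. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2 (1974) 620–628.
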